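# The exact limits of one-shot chain rules for the hypothesis testing mutual information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty and Kapshikar bounded the hypothesis testing mutual information $I_H^\varepsilon(AB:C)$ from below by a sum of terms taken at a much smaller error. We determine how far such a chain rule can be pushed for $k$ finite-dimensional systems. Suppose that every term, taken at error $\eta$, is at least $r$. For fixed parameters with $\eta+2^{-r}<\varepsilon$, the worst-case value of $I_H^\varepsilon(A_1\cdots A_k:C)$ is
$$k\,d\big(1-\eta/\varepsilon\,\big\|\,2^{-r}/\varepsilon\big)\pm O(\log k),$$
where $d$ is the binary relative entropy. An explicit example gives one direction. The other is a dimension-free quantum chain rule in which errors do not accumulate. For independent $A_i$, we also show that classical states are the worst case for every $k$ and all errors and rates, up to $3\delta$ in the error and $3\log(1/\delta)$ bits. Finally, under trace norm smoothing, two of the three parameters in their chain rule for the smooth max mutual information must be quadratically small.

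## 1 Introduction

Shannon's mutual information [Sha48] can be computed one system at a time, and so can its quantum counterpart. Write $\mathbf A=A_1\cdots A_k$ and $A_{<i}=A_1\cdots A_{i-1}$. Every state $\rho^{\mathbf AC}$ satisfies
$$I(\mathbf A:C)=\sum_{i=1}^k\big[I(A_i:A_{<i}C)-I(A_i:A_{<i})\big].$$
Much of the usefulness of this identity comes from the fact that it does not deteriorate as $k$ grows.

When a resource is used only once, communication rates are governed by the hypothesis testing mutual information $I_H^\varepsilon$ [WR12, AJW19]. One-shot quantities carry an error parameter, and their chain rules usually consume some of it at every step. This happens in the rules of Vitanov, Dupuis, Tomamichel and Renner for the smooth entropies [VDTR13], and in the following rules for mutual information.

**Example.** Chakraborty and Kapshikar [CK23] compared a successive cancellation protocol with a converse bound to obtain
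$$I_H^\varepsilon(AB:C)\ge I_H^{\varepsilon'}(A:C)+I_H^{\varepsilon''}(B:AC)-I_{\max}(A:B)-O(\log\tfrac1\varepsilon).\tag{1}$$
Their formal statements take $\varepsilon',\varepsilon''$ of order $\varepsilon^2$ when $A$ and $B$ are independent, and of order $\varepsilon^4$ in general. With all primed parameters of order $\varepsilon^2$, they also state
$$I_{\max}^\varepsilon(AB:C)\le I_{\max}^{\varepsilon'}(A:C)+I_{\max}^{\varepsilon''}(B:AC)-I_H^{\varepsilon'''}(A:B)+O(\log\tfrac1\varepsilon).\tag{2}$$

Following (1), call
$$I_H^{\varepsilon_i}(A_i:A_{<i}C)-I_{\max}(A_i:A_{<i})$$
the *$i$-th term at error $\varepsilon_i$*. We ask for the best lower bound on $I_H^\varepsilon(\mathbf A:C)$ that follows from lower bounds on these terms. Erasure examples show that the full sum cannot be guaranteed once $\sum_i\varepsilon_i>\varepsilon$. The question is how much of it survives.

### 1.1 Our Contribution

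All systems are finite-dimensional. Define
$$\Psi_\varepsilon(\eta,r):=\begin{cases}d\big(1-\eta/\varepsilon\,\|\,2^{-r}/\varepsilon\big)&\text{if }\eta+2^{-r}<\varepsilon,\\0&\text{otherwise.}\end{cases}$$

**Theorem 1.1 [Informal].** *Fix $\varepsilon,\eta\in(0,1)$ and $r\in\mathbb R$. Over all quantum states whose $k$ terms at error $\eta$ are each at least $r$,*
$$\inf I_H^\varepsilon(\mathbf A:C)=k\,\Psi_\varepsilon(\eta,r)\pm O(\log k).$$
*The implied constant depends only on $\varepsilon,\eta,r$.*

For $\eta<\varepsilon$ and $r\ge0$, the function $\Psi_\varepsilon(\eta,r)$ is within $\log(2/\varepsilon)$ of $(1-\eta/\varepsilon)r$. At large rates, therefore, the fraction $1-\eta/\varepsilon$ of the sum survives however many systems there are, and no larger fraction does.

The next result involves no limit.

**Theorem 1.2 [Informal].** *Let $A_1,\dots,A_k$ be independent in $\rho^{\mathbf AC}$. Fix any errors $\varepsilon_i\in(0,1)$, and let $\varepsilon,\delta>0$ with $\varepsilon+3\delta<1$. Up to an arbitrarily small slack, there is a classical state with independent $X_1,\dots,X_k$ whose terms are at least those of $\rho$ and for which*
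$$I_H^\varepsilon(\mathbf X:Y)\le I_H^{\varepsilon+3\delta}(\mathbf A:C)_\rho+3\log\tfrac1\delta .$$

So for independent systems, every quantum obstruction to improving (1) is matched by a classical one. The loss in this comparison does not depend on $k$, the rates or the dimensions. For fixed $k$ and large rates we also find the worst case explicitly, without assuming independence. It is given by a linear program (Proposition 3.2 and Theorem 6.2).

**Theorem 1.3 [Informal].** *Let $0<\varepsilon\le1/2$, and smooth $I_{\max}$ in trace norm. If $\varepsilon'\ge\varepsilon^2$ or $\varepsilon'''\ge\varepsilon^2$, then (2) fails by an unbounded amount.*

**Remark.** The closest earlier work on many systems is that of Marwah and Dupuis [MD24]. Their universal chain rules, for variants of the smooth min- and max-entropies, have smoothing parameters that do not depend on $k$. The losses in those rules depend on the dimension of the $A_i$. Theorem 1.1 concerns mutual information, has no dimension dependence, and identifies the exact contribution of each system.

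**Remark.** The square root separating trace distance smoothing from hypothesis testing appears in the bounds of Regula, Lami and Datta [RLD25]. Theorem 1.3 shows that a square root of this kind is unavoidable in (2). We make no claim about $\varepsilon''$ in (2). As in (1), the correction $I_{\max}(A_i:A_{<i})$ in our terms is unsmoothed.

### Organisation of the paper

Section 2 collects definitions and facts. Section 3 explains the approach and gives a first example. Section 4 constructs the test behind all our chain rules. Theorems 1.2, 1.1 and 1.3 are stated formally and proved in Sections 5, 6 and 7 respectively. Appendix A contains one auxiliary lemma.

## 2 Preliminaries

### 2.1 Definitions

We write $\log$ for the binary logarithm, and $d(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. Operators are extended by the identity to systems on which they do not act. For numbers $r_1,\dots,r_k$ and $S\subseteq[k]$, put $r(S)=\sum_{i\in S}r_i$.

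**Definition 2.1 (Hypothesis testing mutual information).** A *test* for $\rho$ against $\sigma$ is an operator $0\le\Lambda\le\mathbb I$. Its type I error is $\operatorname{Tr}[\rho(\mathbb I-\Lambda)]$ and its type II error is $\operatorname{Tr}[\sigma\Lambda]$. The least type II error among tests with type I error at most $\varepsilon$ is denoted $2^{-D_H^\varepsilon(\rho\|\sigma)}$. We set $I_H^\varepsilon(A:B)=D_H^\varepsilon(\rho^{AB}\|\rho^A\otimes\rho^B)$.

**Definition 2.2 (Max mutual information).** $I_{\max}(A:B)_\rho$ is the least $\kappa$ with $\rho^{AB}\le2^\kappa\rho^A\otimes\rho^B$. Its smooth version $I_{\max}^\varepsilon(A:B)_\rho$ is the infimum of $I_{\max}(A:B)_\tau$ over $\tau\ge0$ with $\operatorname{Tr}\tau\le1$ and $\|\tau-\rho^{AB}\|_1\le\varepsilon$. This is the definition in [CK23], with the norm there read as the trace norm.

**Definition 2.3 (Profiles and IM-states).** A *profile* is a list $(\varepsilon_i,r_i)_{i\in[k]}$ with $\varepsilon_i\in(0,1)$ and $r_i\in\mathbb R$. A state $\rho^{\mathbf AC}$ *meets* the profile if
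$$I_H^{\varepsilon_i}(A_i:A_{<i}C)-I_{\max}(A_i:A_{<i})\ge r_i\quad\text{for all }i.$$
Extending the terminology of [CK23], we call $\rho$ an *IM-state* if $\rho^{\mathbf A}=\bigotimes_i\rho^{A_i}$. For such states the $I_{\max}$ corrections vanish.

### 2.2 Facts

**Fact 2.4.** Let $p,n$ be distributions. If $p\le2^an$ on an event of $p$-probability at least $\theta>\varepsilon$, then $D_H^\varepsilon(p\|n)\le a+\log\frac1{\theta-\varepsilon}$.

Indeed, a test with type I error at most $\varepsilon$ accepts $p$-mass at least $\theta-\varepsilon$ inside that event.

**Fact 2.5.** For a POVM $\{E_x\}$ and vectors $a_x$,
$$\Big\|\sum_xE_xa_x\Big\|^2\le\sum_x\langle a_x|E_x|a_x\rangle .$$

To see this, apply the adjoint of the isometry $a\mapsto(\sqrt{E_x}\,a)_x$ to the vector $(\sqrt{E_x}\,a_x)_x$.

**Fact 2.6 ([CT06, Theorem 11.1.4]).** For integers $0\le j\le k$ and $y\in(0,1)$,
$$\binom kjy^j(1-y)^{k-j}\ge(k+1)^{-2}\,2^{-k\,d(j/k\|y)}.$$

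We also use linear programming duality and the minimax theorem for bilinear functions on polytopes.

## 3 Overview of Techniques

### 3.1 The Main Idea

Suppose first that the state is classical and the $A_i$ are independent. Each term supplies a test. Under $\rho^{\mathbf A}\otimes\rho^C$, the $i$-th test passes with some conditional probability $q_i$, which is a function of $A_{<i}C$. Under $\rho$, it fails with probability at most $\varepsilon_i$, and $q_i$ has mean at most $2^{-r_i}$.

Charge a cost for each failed test and a cost that grows with each $q_i$. Accept if the total cost is small. Markov's inequality bounds the type I error, and a backward recursion over $i$ bounds the type II error.

In the other direction, a state can spend both of its allowances on a single event of probability just above $\varepsilon$. No test can afford to reject all of this event. Conditioning on it turns $\varepsilon_i$ into $\varepsilon_i/\varepsilon$ and $2^{-r_i}$ into $2^{-r_i}/\varepsilon$, which explains the formula for $\Psi$.

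### 3.2 Issues with Non-Commuting Tests

Quantum tests have no joint outcome distribution. If they are measured in turn, as in successive cancellation, each one disturbs the state seen by the next. Gao's union bound [Gao15] controls the disturbance when $\sum_i\varepsilon_i$ is small, but in Theorem 1.1 this sum grows with $k$.

We add amplitudes instead of probabilities. We sum the ordered products of measurement operators over all outcome sequences of cost at most $t$, and we choose $t$ at random. Section 4 shows that both classical estimates then survive with no loss per system.

### 3.3 A Warm-up: Erasure States

**Definition 3.1.** Take a profile with all $r_i\ge0$, and $\theta\in(0,1)$. Let $\Delta_\theta$ be the largest $t$ for which some random set $S\subseteq[k]$ satisfies
$$\Pr[i\in S]\le\varepsilon_i\ \text{ for all }i,\qquad\Pr[r(S)\ge t]>\theta.$$

The maximum exists, since $t=0$ qualifies and only subset sums need be considered. Maximising the probability of an event under such marginal constraints is a linear program of the kind studied by Hailperin [Hai65].

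**Proposition 3.2.** *If the $r_i$ are nonnegative integers and $0<\delta<\theta<1$, then some classical IM-state meets the profile and has*
$$I_H^{\theta-\delta}(\mathbf X:Y)\le\sum_ir_i-\Delta_\theta+\log\tfrac1\delta .$$

*Proof.* Let $X_i$ be independent uniform strings of $r_i$ bits. Let $S$ attain $\Delta_\theta$, independently of $\mathbf X$, and put $Y=(S,(X_i)_{i\notin S})$. The $i$-th test accepts when $i\notin S$ and $X_i$ agrees with its copy in $Y$. Its two errors are at most $\varepsilon_i$ and $2^{-r_i}$, so the profile is met.

On the support of $p_{\mathbf XY}$, the likelihood ratio to $p_{\mathbf X}p_Y$ is $2^{r([k])-r(S)}$. Apply Fact 2.4 to the event $r(S)\ge\Delta_\theta$. ∎

If $\sum_i\varepsilon_i>\theta$, then $\Delta_\theta\ge\min_ir_i$. Hence a chain rule that retains the full sum, up to a loss independent of the rates, requires $\sum_i\varepsilon_i\le\varepsilon$.

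## 4 Building One Test out of Many

### 4.1 The Setup

Let $\rho$ meet the profile $(\varepsilon_i,r_i)$, and put $\sigma=\rho^{\mathbf A}\otimes\rho^C$. For operators $M$ and $K$, abbreviate
$$\langle M\rangle_K:=\operatorname{Tr}[MK\sigma K^\dagger].$$
Let $P_i$ be an optimal test for $I_H^{\varepsilon_i}(A_i:A_{<i}C)$, and let $\kappa_i=I_{\max}(A_i:A_{<i})$. Define a positive semidefinite operator on $A_{<i}C$ by
$$Q_i:=2^{\kappa_i}\operatorname{Tr}_{A_i}\Big[\sqrt{\rho^{A_i}}\,P_i\sqrt{\rho^{A_i}}\Big].$$
Since $\rho$ meets the profile,
$$\operatorname{Tr}[\rho(\mathbb I-P_i)]\le\varepsilon_i,\qquad\operatorname{Tr}[\rho Q_i]\le2^{-r_i}.\tag{3}$$
Since $\rho^{A_{<i}A_i}\le2^{\kappa_i}\rho^{A_{<i}}\otimes\rho^{A_i}$,
$$\langle P_i\rangle_K\le\langle Q_i\rangle_K\quad\text{for every operator }K\text{ on }A_{<i}C.\tag{4}$$

### 4.2 A Markov Inequality for Non-Commuting Measurements

**Lemma 4.1.** *For $j\in[m]$, let $\{E^j_x\}_x$ be a finite POVM with costs $c_j(x)\ge0$. For $t\in\mathbb R$, put*
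$$T_t:=\sum_{x_1,\dots,x_m:\ \sum_jc_j(x_j)\le t}E^m_{x_m}\cdots E^1_{x_1}.$$
*Then*
$$\int_0^\infty(\mathbb I-T_t)(\mathbb I-T_t)^\dagger\,dt\le\sum_{j,x}c_j(x)E^j_x .$$

*Proof.* Fix a vector $\psi$. The sum over all outcome sequences is $\mathbb I$, so
$$u(t):=(\mathbb I-T_t)^\dagger\psi=\sum_{\sum_jc_j(x_j)>t}E^1_{x_1}\cdots E^m_{x_m}\psi .$$
Let $\tilde u(t)$ be the same vector for the POVMs $2,\dots,m$. Then
$$u(t)=\sum_xE^1_x\,\tilde u(t-c_1(x)),$$
and $\tilde u(s)=\psi$ for $s<0$. By Fact 2.5,
$$\begin{aligned}\int_0^\infty\|u(t)\|^2dt&\le\sum_x\int_{-c_1(x)}^\infty\langle\tilde u(s)|E^1_x|\tilde u(s)\rangle\,ds\\&=\sum_xc_1(x)\langle\psi|E^1_x|\psi\rangle+\int_0^\infty\|\tilde u(s)\|^2ds .\end{aligned}$$
Induct on $m$. For $m=0$ the integral vanishes. ∎

**Remark.** The additivity of squared disturbances along a single outcome sequence underlies the quantum union bounds of [Gao15, KMW19]. Lemma 4.1 extends this idea to all sequences at once. The random threshold plays a role similar to the noise in the gentle measurements of Aaronson and Rothblum [AR19].

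### 4.3 The Test and Its Two Errors

**Proposition 4.2.** *In the setup of Section 4.1, let $\tilde Q_i\ge Q_i$ act on $A_{<i}C$. Choose $L>0$, numbers $w_i\ge0$, and functions $c_i\ge0$ on the spectrum of $\tilde Q_i$. Let*
$$\mu\ge\sum_i\big(w_i\varepsilon_i+\operatorname{Tr}[\rho\,c_i(\tilde Q_i)]\big).$$
*Suppose that $V_0,\dots,V_k:[0,\infty)\to[0,\infty)$ are non-increasing and integrable, that $V_k\ge1$ on $[0,L)$, and that*
$$V_{i-1}(t)\ge q\,V_i(t+c_i(q))+(1-q)\,V_i(t+c_i(q)+w_i)\tag{5}$$
*for all $i$, all $t\ge0$ and all eigenvalues $q$ of $\tilde Q_i$. Then for each $\delta>0$ there is a test $\Lambda$ with*
$$\operatorname{Tr}[\rho(\mathbb I-\Lambda)]\le\frac\mu L+\delta,\qquad\operatorname{Tr}[\sigma\Lambda]\le\frac1{\delta L}\int_0^\infty V_0(t)\,dt .$$

Eigenvalues $q>1$ are allowed here.

*Proof.* Let $\tilde Q_i=\sum_qqE^i_q$ be the spectral decomposition. Put $T^0_t=\mathbb I$ for $t\ge0$ and $T^0_t=0$ for $t<0$. Define
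$$K^i_t=\sum_qE^i_q\,T^{i-1}_{t-c_i(q)},\qquad T^i_t=P_iK^i_t+(\mathbb I-P_i)K^i_{t-w_i}.$$
These operators vanish for $t<0$ and take finitely many values as $t$ varies. Moreover, $K^i_t$ acts only on $A_{<i}C$.

*The estimate under $\rho$.* The operator $T^k_t$ is that of Lemma 4.1 for the $2k$ POVMs
$$\{E^1_q\},\ \{P_1,\mathbb I-P_1\},\ \dots,\ \{E^k_q\},\ \{P_k,\mathbb I-P_k\}.$$
The costs are $c_i(q)$ for $E^i_q$, zero for $P_i$, and $w_i$ for $\mathbb I-P_i$. The lemma and (3) give
$$\int_0^\infty\operatorname{Tr}\big[\rho(\mathbb I-T^k_t)(\mathbb I-T^k_t)^\dagger\big]\,dt\le\mu.\tag{6}$$

*The estimate under $\sigma$.* Let $J_i=\int_0^\infty V_i(t)\langle\mathbb I\rangle_{T^i_t}\,dt$. We show that $J_i\le J_{i-1}$. Fact 2.5, applied to each column of $T^i_t\sqrt\sigma$, gives
$$\langle\mathbb I\rangle_{T^i_t}\le\langle P_i\rangle_{K^i_t}+\langle\mathbb I-P_i\rangle_{K^i_{t-w_i}}.$$
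Integrate against $V_i$ and shift the variable in the second term:
$$J_i\le\int_0^\infty\Big[V_i(t)\langle P_i\rangle_{K^i_t}+V_i(t+w_i)\langle\mathbb I-P_i\rangle_{K^i_t}\Big]dt .$$
The total coefficient of $\langle P_i\rangle_{K^i_t}$ is $V_i(t)-V_i(t+w_i)\ge0$. By (4), we may therefore replace $P_i$ by $\tilde Q_i$ in this bound.

The $E^i_q$ are orthogonal projectors, so $\langle E^i_q\rangle_{K^i_t}=\langle E^i_q\rangle_{T^{i-1}_{t-c_i(q)}}$. Shifting the variable for each $q$ and using (5), we obtain
$$J_i\le\sum_q\int_0^\infty\big[qV_i(t+c_i(q))+(1-q)V_i(t+c_i(q)+w_i)\big]\langle E^i_q\rangle_{T^{i-1}_t}\,dt\le J_{i-1}.$$
Consequently
$$\int_0^L\langle\mathbb I\rangle_{T^k_t}\,dt\le J_k\le J_0=\int_0^\infty V_0(t)\,dt.\tag{7}$$

*The test.* Lemma A.1 gives tests $\Lambda_t$ with
$$\Lambda_t\le(T^k_t)^\dagger T^k_t/\delta,\qquad\mathbb I-\Lambda_t\le(\mathbb I-T^k_t)(\mathbb I-T^k_t)^\dagger+\delta\,\mathbb I .$$
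Take $\Lambda=\frac1L\int_0^L\Lambda_t\,dt$ and apply (6) and (7). ∎

## 5 Proof of Theorem 1.2

The precise statement is as follows.

**Theorem 5.1.** *Let $\rho$ be an IM-state meeting the profile $(\varepsilon_i,r_i)$. Let $\varepsilon,\delta,\gamma>0$ with $\varepsilon+3\delta<1$. Then some classical IM-state on finite alphabets meets the profile $(\varepsilon_i,r_i-\gamma)$ and satisfies*
$$I_H^\varepsilon(\mathbf X:Y)\le I_H^{\varepsilon+3\delta}(\mathbf A:C)_\rho+3\log\tfrac1\delta+\gamma .$$

*Proof.* Let $R$ be the infimum of $I_H^\varepsilon(\mathbf X:Y)$ over classical IM-states meeting $(\varepsilon_i,r_i-\gamma)$. It is finite, as one sees by taking $Y=\mathbf X$ uniform on large alphabets. It suffices to prove
$$I_H^{\varepsilon+3\delta}(\mathbf A:C)_\rho\ge R-3\log\tfrac1\delta.\tag{8}$$
We pass through a classical testing game with an adaptive opponent, in the spirit of [BHLP20].

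Choose an integer $N$ with $2^{-r_i}+1/N\le2^{\gamma-r_i}$ for all $i$, and let $\mathcal G=\{1/N,2/N,\dots,1\}$. A *history* is a sequence $h=(q_1,b_1,\dots,q_k,b_k)$ with $q_i\in\mathcal G$, $b_i\in\{0,1\}$ and $(q_i,b_i)\ne(1,0)$. Its first $i-1$ pairs are denoted $h_{<i}$. Consider two nonempty polytopes of distributions on histories.

- $\mathcal P$ consists of those with $\Pr[b_i=0]\le\varepsilon_i$ and $\mathbb E[q_i-1/N]\le2^{-r_i}$ for all $i$.
- $\mathcal N$ consists of those in which, given $h_{<i}$ and $q_i$, the bit $b_i$ equals $1$ with probability $q_i$.

**Step 1: every $p\in\mathcal P$ gives a classical IM-state.** Fix conditional distributions $p(q_i|h_{<i})$ and $p(b_i|h_{<i},q_i)$, choosing them arbitrarily on the allowed values when the condition has probability zero. Let $\Theta$ be a random table that holds an independent sample from $p(\cdot|h_{<i})$ for every $i$ and every prefix $h_{<i}$. For $i=1,\dots,k$, proceed as follows.

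1. Read $q_i$ from $\Theta$ at the current prefix.
2. Draw $b_i$ from $p(\cdot|h_{<i},q_i)$.
3. Draw $U_i\in\mathbb Z_N$ uniformly from $\{0,\dots,Nq_i-1\}$ if $b_i=1$, and uniformly from the complement if $b_i=0$.

The resulting history has law $p$ and is a function of $(\Theta,\mathbf U)$. Let $\mathbf X$ be uniform on $\mathbb Z_N^k$ and independent of $(\Theta,\mathbf U)$. Put $\mathbf Z=\mathbf X+\mathbf U$ and $Y=(\Theta,\mathbf Z)$.

The value $q_i$ is a function of $(X_{<i},Y)$. For the $i$-th term, accept when $Z_i-X_i\in\{0,\dots,Nq_i-1\}$. This test has type I error at most $\varepsilon_i$ and type II error $\mathbb E_p[q_i]\le2^{\gamma-r_i}$. The state therefore meets $(\varepsilon_i,r_i-\gamma)$, and so $I_H^\varepsilon(\mathbf X:Y)\ge R$.

Under the product of the marginals of $\mathbf X$ and $Y$, the difference $\mathbf U=\mathbf Z-\mathbf X$ is uniform and independent of $(\mathbf X,\Theta)$. The history then has law
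$$n_p(h)=\prod_ip(q_i|h_{<i})\,q_i^{b_i}(1-q_i)^{1-b_i}.$$
The likelihood ratio of the joint distribution to the product distribution is
$$\prod_i\frac{p(b_i|h_{<i},q_i)}{q_i^{b_i}(1-q_i)^{1-b_i}},$$
which depends only on $h$. Replacing a test by its conditional expectation given $h$, under the product distribution, thus preserves both errors. Hence $D_H^\varepsilon(p\|n_p)\ge R$.

**Step 2: one classical test works for all $p$ and $n$.** For $p\in\mathcal P$ and $n\in\mathcal N$, the distribution $n_p$ is positive on the support of $p$, and
$$\mathbb E_p\Big[\frac n{n_p}\Big]=\sum_{h:\,p(h)>0}\ \prod_in(q_i|h_{<i})\,p(b_i|h_{<i},q_i)\le1 .$$
So the event $n>n_p/\delta$ has $p$-probability at most $\delta$. Take an optimal test for $p$ against $n_p$, and make it reject on this event. The result $\phi$ satisfies
$$\mathbb E_p[1-\phi]\le\varepsilon+\delta,\qquad\mathbb E_n[\phi]\le2^{-R}/\delta.\tag{9}$$
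For fixed $p$, apply the minimax theorem to $\mathcal N$ and the tests obeying the first inequality. This gives one test that works for every $n$. Apply it again to $\mathcal P$ and the tests obeying the second inequality for every $n$. We obtain a single $\phi$ satisfying (9) for all $p\in\mathcal P$ and $n\in\mathcal N$.

**Step 3: duality produces additive costs.** Dualise the linear program $\max_{p\in\mathcal P}\mathbb E_p[1-\phi]$. There are $w_0\in\mathbb R$ and $w_i,v_i\ge0$ for $i\in[k]$ such that
$$1-\phi(h)\le w_0+W(h)\ \text{ for all }h,\qquad w_0+\mu\le\varepsilon+\delta,$$
where
$$W(h)=\sum_i\big[w_i(1-b_i)+v_i(q_i-1/N)\big],\qquad\mu=\sum_i\big[w_i\varepsilon_i+v_i2^{-r_i}\big].$$
The history with all $q_i=1/N$ and all $b_i=1$ has $W=0$, so $w_0\ge0$.

Put $L=1-w_0-\delta$. Then $0<L\le1$ and $\mu\le L-(1-\varepsilon-2\delta)$. Also $\phi\ge\delta$ wherever $W<L$. It follows that
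$$\mu/L\le\varepsilon+2\delta,\qquad n(W<L)\le2^{-R}/\delta^2\ \text{ for all }n\in\mathcal N.\tag{10}$$

**Step 4: the same costs work for $\rho$.** As $\rho$ is an IM-state, $0\le Q_i\le\mathbb I$. Round the eigenvalues of $Q_i$ up to $\mathcal G$ to obtain $\tilde Q_i$, so that $Q_i\le\tilde Q_i\le Q_i+\mathbb I/N$. Let $c_i(q)=v_i(q-1/N)$. By (3), the number $\mu$ above is admissible in Proposition 4.2.

Let $V_k$ be the indicator of $[0,L)$. Define $V_{i-1}(t)$ as the maximum of the right side of (5) over $q\in\mathcal G$. These functions are nonnegative and non-increasing, and they vanish for $t\ge L$.

Start from cost $0$, and at each step choose a maximising $q$ for the cost accumulated so far. This defines some $n\in\mathcal N$ with $n(W<L)=V_0(0)$. By (10),
$$\int_0^\infty V_0(t)\,dt\le LV_0(0)\le L\,2^{-R}/\delta^2 .$$
Proposition 4.2 now gives a test with errors at most $\varepsilon+3\delta$ and $2^{-R}/\delta^3$. This proves (8). ∎

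## 6 Optimal Chain Rules for General Quantum States

We now drop the independence assumption and evaluate the worst case in two regimes.

### 6.1 Many Systems: Proof of Theorem 1.1

**Theorem 6.1.**

*(a) Fix $\varepsilon,\eta\in(0,1)$ and $r\in\mathbb R$. For all large $k$, some classical IM-state meets the profile with every $(\varepsilon_i,r_i)=(\eta,r)$ and has*
$$I_H^\varepsilon(\mathbf X:Y)\le k\,\Psi_\varepsilon(\eta,r)+O(\log k).$$

*(b) Let $\rho$ be any state meeting any profile $(\varepsilon_i,r_i)$. For $\theta,\delta>0$ with $\theta+\delta<1$,*
$$I_H^{\theta+\delta}(\mathbf A:C)\ge\sum_{i=1}^k\Psi_\theta(\varepsilon_i,r_i)-\log\frac e\delta .$$

Theorem 1.1 follows on taking $\delta=1/k$ and $\theta=\varepsilon-1/k$ in (b). Indeed, if $\Psi_\varepsilon(\eta,r)>0$, then $\Psi_\theta(\eta,r)$ is smooth in $\theta$ near $\varepsilon$. If $\Psi_\varepsilon(\eta,r)=0$, the bound $I_H^\varepsilon\ge0$ suffices.

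*Proof of (a).* Choose $x,y\in(0,1)$ with
$$\varepsilon(1-x)\le\eta,\qquad\varepsilon y\le2^{-r},\qquad d(x\|y)=\Psi_\varepsilon(\eta,r).$$
If $\eta+2^{-r}<\varepsilon$, take equality in the first two conditions. Otherwise take $x=y$ in the nonempty set $[1-\eta/\varepsilon,\,2^{-r}/\varepsilon]\cap(0,1)$. Put
$$\theta=\varepsilon+\frac1k,\qquad j=\Big\lceil k\Big(1-\frac{\varepsilon(1-x)}\theta\Big)\Big\rceil,\qquad g=\Big\lfloor\frac{k\varepsilon y-1}\theta\Big\rfloor .$$
Then $j/k=x+O(1/k)$ and $g/k=y+O(1/k)$. Let $G=\{0,\dots,g-1\}\subset\mathbb Z_k$. Let $\mathcal U\subset\mathbb Z_k^k$ be the set of strings with exactly $j$ entries in $G$.

Let $F$ be a bit with $\Pr[F=1]=\theta$. If $F=0$, put $\mathbf U=0$. If $F=1$, draw $\mathbf U$ uniformly from $\mathcal U$. Let $\mathbf X$ be uniform on $\mathbb Z_k^k$ and independent of $(F,\mathbf U)$. Put $\mathbf Z=\mathbf X+\mathbf U$ and $Y=(F,\mathbf Z)$.

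The $i$-th test accepts if $F=0$ and $Z_i=X_i$, or if $F=1$ and $Z_i-X_i\in G$. Its type I error is $\theta(1-j/k)\le\eta$. Its type II error is at most $(1+\theta g)/k\le2^{-r}$. So the profile is met.

On the event $F=1$, the likelihood ratio of $p_{\mathbf XY}$ to $p_{\mathbf X}p_Y$ is at most $k^k/|\mathcal U|$. By Fact 2.6,
$$\frac{k^k}{|\mathcal U|}\le(k+1)^2\,2^{k\,d(j/k\|g/k)}.$$
Fact 2.4 now gives
$$I_H^\varepsilon(\mathbf X:Y)\le k\,d(j/k\|g/k)+3\log(k+1).$$
Since $d$ is smooth near $(x,y)$, the first term is $k\,d(x\|y)+O(1)$. ∎

*Proof of (b).* We use Proposition 4.2 with $\tilde Q_i=Q_i$ and $c_i(q)=v_iq$. If $\varepsilon_i+2^{-r_i}\ge\theta$, set $w_i=v_i=a_i=0$. Otherwise let $x=1-\varepsilon_i/\theta$ and $y=2^{-r_i}/\theta$, so that $0<y<x<1$, and set
$$w_i=\ln\frac{x(1-y)}{y(1-x)},\qquad v_i=\frac{x-y}{y(1-y)},\qquad a_i=\ln\frac xy+v_iy .$$
In this case, for every $q\ge0$,
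$$q+(1-q)e^{-w_i}=\frac yx\big(1+v_i(q-y)\big)\le\frac yx\,e^{v_i(q-y)}.$$
In both cases, therefore,
$$e^{-v_iq}\big(q+(1-q)e^{-w_i}\big)\le e^{-a_i}.\tag{11}$$
Direct substitution also gives, in both cases,
$$a_i-\frac{w_i\varepsilon_i+v_i2^{-r_i}}\theta=\Psi_\theta(\varepsilon_i,r_i)\ln2.\tag{12}$$

Take
$$\mu=\sum_i(w_i\varepsilon_i+v_i2^{-r_i}),\qquad L=1+\frac\mu\theta,\qquad V_i(t)=\exp\Big(L-t-\sum_{j>i}a_j\Big).$$
This $\mu$ is admissible by (3), and (5) follows from (11). The resulting test has type I error at most $\theta+\delta$. By (12) and $L\ge1$, its type II error is at most
$$\frac1{\delta L}\exp\Big(L-\sum_ia_i\Big)\le\frac e\delta\,2^{-\sum_i\Psi_\theta(\varepsilon_i,r_i)}.\qquad∎$$

### 6.2 Large Rates

When $k$ is fixed, the erasure states of Proposition 3.2 are the worst case, up to a small shift of the error and a loss that does not depend on the rates.

**Theorem 6.2.** *Let $\rho$ be any state meeting a profile with all $r_i\ge0$. For $\theta,\delta>0$ with $\theta+2\delta<1$,*
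$$I_H^{\theta+2\delta}(\mathbf A:C)\ge\sum_ir_i-\Delta_\theta-k\log\Big(1+\frac k\delta\Big)-\log\frac1\delta .$$

*Proof.* Let $\mathcal F=\{S\subseteq[k]:r(S)>\Delta_\theta\}$. Consider the linear program that maximises $\sum_{S\in\mathcal F}z_S$ subject to $z_S\ge0$ and $\sum_{S\ni i}z_S\le\varepsilon_i$ for all $i$.

Its value is at most $\theta$. Otherwise we could scale a solution down to total mass in $(\theta,1]$ and put the remaining mass on $\emptyset$, contradicting the maximality of $\Delta_\theta$. By duality there are $w_i\ge0$ with $\sum_iw_i\varepsilon_i\le\theta$ and $w(S)\ge1$ for all $S\in\mathcal F$.

Put $s_i=2^{-r_i}k/\delta$. We use Proposition 4.2 with $\tilde Q_i=Q_i$, $c_i(q)=q/s_i$, $L=1$ and $\mu=\theta+\delta$. Let $V_k$ be the indicator of $[0,1)$, and let
$$V_{i-1}(t)=s_iV_i(t)+V_i(t+w_i).$$
Each $V_i$ is non-increasing and vanishes for $t\ge1$. For $q\ge s_i$, the right side of (5) is zero. For $q<s_i$, it is at most $V_{i-1}(t)$ by monotonicity. So (5) holds.

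Any $S$ with $w(S)<1$ has $r(S)\le\Delta_\theta$. Hence
$$\int_0^\infty V_0(t)\,dt\le V_0(0)=\sum_{S:\,w(S)<1}\ \prod_{i\notin S}s_i\le\Big(1+\frac k\delta\Big)^k2^{\Delta_\theta-\sum_ir_i},$$
and Proposition 4.2 gives the claim. ∎

**Remark.** If $\sum_i\varepsilon_i\le\theta$, then $\Delta_\theta=0$, and for $k=2$ we recover an inequality of the form (1). If every $(\varepsilon_i,r_i)=(\eta,r)$, then
$$\Delta_\theta=r\cdot\min\{k,\lceil k\eta/\theta\rceil-1\}.$$
This holds because, for $1\le m\le k$, the largest possible value of $\Pr[|S|\ge m]$ is $\min\{1,k\eta/m\}$. At large rates, the optimal chain rule thus gives up one whole term each time $k\eta$ passes a multiple of $\theta$.

## 7 Proof of Theorem 1.3

**Theorem 7.1.** *Let $0<\varepsilon\le1/2$ and $\varepsilon',\varepsilon'',\varepsilon'''\in[0,1)$, with $\varepsilon'\ge\varepsilon^2$ or $\varepsilon'''\ge\varepsilon^2$. With the smoothing of Definition 2.2, the difference*
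$$I_{\max}^\varepsilon(AB:C)-\big[I_{\max}^{\varepsilon'}(A:C)+I_{\max}^{\varepsilon''}(B:AC)-I_H^{\varepsilon'''}(A:B)\big]$$
*is unbounded above on pure states.*

*Proof.* Put $s=\varepsilon^2$ and $|\Phi\rangle=N^{-1/2}\sum_{j=1}^N|j,j\rangle$, and let $|0\rangle$ be a further basis vector. Both of our states have the form
$$|\psi\rangle=\sqrt{1-s}\,|u\rangle+\sqrt s\,|v\rangle,$$
where $u,v$ are orthonormal and $v$ is maximally entangled of Schmidt rank $N$ across $AB:C$.

Let $\tau$ lie in the $\varepsilon$-ball around $\psi$. Testing $\tau-\psi$ against the norm one operator $|u\rangle\langle v|+|v\rangle\langle u|$ gives
$$|\langle u|\tau|v\rangle|\ge\sqrt{s(1-s)}-\varepsilon/2\ge\varepsilon/3 .$$
Since $\tau\ge0$ and $\langle u|\tau|u\rangle\le1$, it follows that $\langle v|\tau|v\rangle\ge\varepsilon^2/9$. On the other hand, $\langle v|\tau^{AB}\otimes\tau^C|v\rangle\le1/N$. Therefore
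$$I_{\max}^\varepsilon(AB:C)\ge\log(N\varepsilon^2/9).$$

It remains to bound the bracket independently of $N$. We use the identity $I_{\max}=\log\sum_j1/\lambda_j$ for a pure bipartite state whose marginals have nonzero eigenvalues $\lambda_j$.

*Case $\varepsilon'\ge s$.* Take $u=|0,0,0\rangle^{ABC}$ and $v=|1\rangle^B|\Phi\rangle^{AC}$. The operator $(1-s)|0,0\rangle\langle0,0|$ is at distance $s$ from $\psi^{AC}$ in trace norm. Hence
$$I_{\max}^{\varepsilon'}(A:C)\le\log\frac1{1-s},\qquad I_{\max}(B:AC)=\log\frac1{s(1-s)},\qquad I_H^{\varepsilon'''}(A:B)\ge0,$$
and the bracket is bounded.

*Case $\varepsilon'''\ge s$.* Take $u=|\Phi\rangle^{AB}|0\rangle^C$ and $v=|0\rangle^A|\Phi\rangle^{BC}$. With $\pi=\frac1N\sum_{j=1}^N|j\rangle\langle j|$, the marginals are
$$\psi^A=(1-s)\pi+s|0\rangle\langle0|,\qquad\psi^B=\pi,\qquad\psi^C=s\pi+(1-s)|0\rangle\langle0|.$$
So $I_{\max}(B:AC)=2\log N$. The test $|\Phi\rangle\langle\Phi|^{AB}$ has errors $s$ and $(1-s)/N^2$, which gives $I_H^{\varepsilon'''}(A:B)\ge2\log N$.

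Finally, $\psi^{AC}=\frac1N\sum_j|z_j\rangle\langle z_j|$, where $z_j=\sqrt{1-s}\,|j,0\rangle+\sqrt s\,|0,j\rangle$. The vectors $N^{-1/2}(\psi^A\otimes\psi^C)^{-1/2}z_j$ are orthogonal, and each has squared norm $\frac1{1-s}+\frac1s$. Hence $I_{\max}(A:C)=\log\frac1{s(1-s)}$, and the bracket is at most this number.

In both cases, let $N\to\infty$. ∎

## Appendix A: A Useful Lemma

The operators $T^k_t$ need not be contractions. The following consequence of the variational property of the parallel sum [AD69] turns them into tests. We include a direct proof.

**Lemma A.1.** *For any operator $T$ and any $\delta>0$, the test $\Lambda=T^\dagger T(T^\dagger T+\delta\mathbb I)^{-1}$ satisfies*
$$\Lambda\le T^\dagger T/\delta,\qquad\mathbb I-\Lambda\le(\mathbb I-T)(\mathbb I-T)^\dagger+\delta\,\mathbb I .$$

*Proof.* The first inequality follows from $x/(x+\delta)\le x/\delta$ for $x\ge0$.

For the second, fix a vector $\psi$ and put $\xi=(\mathbb I-\Lambda)\psi$. Then $\psi=\xi+T^\dagger T\xi/\delta$, so
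$$a:=\langle\psi|\mathbb I-\Lambda|\psi\rangle=\langle\xi|\psi\rangle=\|\xi\|^2+\|T\xi\|^2/\delta .$$
By the Cauchy–Schwarz inequality,
$$a=\langle\xi|(\mathbb I-T)^\dagger\psi\rangle+\langle T\xi|\psi\rangle\le\sqrt a\,\sqrt{\|(\mathbb I-T)^\dagger\psi\|^2+\delta\|\psi\|^2}.$$
Hence $a\le\|(\mathbb I-T)^\dagger\psi\|^2+\delta\|\psi\|^2$, as required. ∎
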